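\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill\rule{2.1mm}{2.1mm}\bigskip}

\begin{document}
\title{An Elementary Convergence Proof for the Logarithmic Quasi-distance Proximal Point Scalarization Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocha, Oliveira and Greg\'orio proved that their logarithmic quasi-distance proximal point scalarization method for convex multi-objective problems generates bounded sequences whose cluster points are weak Pareto solutions. Their argument rests on the calculus of limiting subdifferentials. This note proves the theorem by comparing the solution of each subproblem with a single feasible point. If a cluster point were strictly dominated, every iteration would lower the scalarization by a fixed amount, which is impossible because the scalarization is bounded below. The proof needs no subdifferentials, no estimate of the step lengths and no positive lower bound on the proximal parameters.
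\end{abstract}

\noindent{\bf Keywords:} Proximal point method, multi-objective programming, scalarization, quasi-distance.

\section{Introduction}
The subject of this note is the problem
\begin{equation}
\min\ \{F(x):\ x\in R^n\}, \label{problem}
\end{equation}
where $F=(F_1,\dots,F_m):R^n\to R^m$. It is assumed throughout that every $F_i$ is convex and that some $F_r$ is coercive, i.e., $F_r(x)\to\infty$ as $\|x\|\to\infty$.

Proximal point methods for (\ref{problem}) include the vector-valued scheme of Bonnel et al.\ \cite{Bonnel} and the scalarized scheme of Greg\'orio and Oliveira \cite{GO}. The latter minimizes a scalarization $f(x,z)$ with a quadratic regularization in $x$ and a logarithmic one in the auxiliary variable $z$. Rocha, Oliveira and Greg\'orio \cite{ROG} replaced the norm in the quadratic term by a quasi-distance $q$ of the kind studied by Moreno et al.\ \cite{Moreno}, and called the result the $(LQDPS)$ method. Their main theorem \cite[Theorem 4.1]{ROG} says that the iterates $(x^k,z^k)$ are bounded and that all cluster points of $\{x^k\}$ are weak Pareto solutions. A journal version \cite{ROGS}, a vector-valued counterpart \cite{JOTA} and an inexact variant of that counterpart \cite{Inexact} followed. The full texts of these three were not consulted; numbering and comparisons here refer to \cite{ROG}.

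Since $q^2$ may be nonconvex and nonsmooth, the proof in \cite{ROG} first derives an optimality condition for the subproblem from the sum and product rules for limiting subdifferentials. It then bounds the subgradients of $q$, shows that $\sum_k q^2(x^{k+1},x^k)$ is finite, deduces that $\|x^{k+1}-x^k\|\to0$, and passes to the limit in a subgradient inequality.

Short proofs are known for related methods that use a Euclidean or Riemannian distance. Bento et al.\ \cite[Theorem 3.1]{Bento} combine subgradients with Fej\'er monotonicity. Papa Quiroz et al.\ \cite[Theorem 4.3.1]{Papa} establish Fej\'er monotonicity and then compare function values directly, assuming that the proximal parameters tend to zero. In both cases Fej\'er monotonicity comes from a law of cosines, which a quasi-distance need not satisfy.

The proof given here uses none of these steps. Given a point $y$ that strictly dominates a cluster point, we test the $k$th subproblem at $((1-t)x^k+ty,\,z^k)$. The scalarization falls by at least a constant times $t$, while the regularization costs at most a constant times $t^2$. Neither constant depends on $k$, so a single small $t$ forces the same decrease at every iteration.

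The device of testing along a segment is not new. Nesterov \cite{Nesterov} uses it to obtain rates in scalar convex minimization, and it appears in \cite[Proposition 4.3]{ROG} for the case of two equal consecutive iterates. The contribution of this note is to observe that it applies uniformly along the whole sequence, even though $z^k$ and the feasible set vary, and that it then proves the convergence theorem by itself. The one-line computation showing that $z^k$ is monotone is due to Greg\'orio and Oliveira \cite{GO} and is reproduced below.

Section \ref{prelim} fixes the definitions. Section \ref{method} describes the method and proves well-posedness, convergence and the stop criterion. Section \ref{variations} applies the same inequality to two variations.

\section{Quasi-distance and Multi-objective Programming -- preliminary concepts}
\label{prelim}
For $u,v\in R^m$, we write $u\le v$ if $u_i\le v_i$ for all $i$, and $u\ll v$ if $u_i<v_i$ for all $i$. Thus $R^m_+=\{z:0\le z\}$ and $R^m_{++}=\{z:0\ll z\}$.

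\begin{definition}
A point $x^*\in R^n$ is a {\bf weak Pareto solution} of (\ref{problem}) if no $y\in R^n$ satisfies $F(y)\ll F(x^*)$.
\end{definition}

\begin{definition}
A {\bf quasi-distance} on $R^n$ is a map $q:R^n\times R^n\to R_+$ such that, for all $x,y,w$, one has $q(x,w)\le q(x,y)+q(y,w)$, and $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.
\end{definition}

As in \cite{Moreno,ROG}, we assume that for some constants $a,b>0$,
\begin{equation}
a\|x-y\|\le q(x,y)\le b\|x-y\|\qquad\forall\, x,y\in R^n. \label{q}
\end{equation}
Only the upper bound will be used. Apart from elementary calculus and compactness, the one fact taken for granted is that a finite convex function on an open convex subset of a Euclidean space is continuous. In particular, $F$ is continuous.

\section{The $(LQDPS)$ Method}
\label{method}
The scalarization is a function $f:R^n\times R^m_+\to R$ with the following properties, introduced in \cite{GO}.
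\begin{itemize}
\item[(P1)] $f$ is bounded below.
\item[(P2)] $f$ is convex.
\item[(P3)] For all $x,y\in R^n$ and $z\in R^m_+$,
\[
F(x)\le F(y)\Rightarrow f(x,z)\le f(y,z),\qquad F(x)\ll F(y)\Rightarrow f(x,z)<f(y,z).
\]
\item[(P4)] For each $x$, the function $f(x,\cdot)$ is differentiable on $R^m_+$. Its gradient $h(x,z)$ is continuous and satisfies $h(x,z)\ge0$.
\end{itemize}

\noindent{\bf The method.} Choose $x^0\in R^n$, $z^0\in R^m_{++}$ and parameters $\beta^k,\mu^k>0$. For $k=0,1,\dots$, let $(x^{k+1},z^{k+1})$ be any minimizer over $\Omega^k\times R^m_{++}$ of
\begin{equation}
\varphi^k(x,z)=f(x,z)+\beta^kH_k(z)+\frac{\mu^k}{2}\,q^2(x,x^k), \label{sub}
\end{equation}
where
\[
\Omega^k=\{x\in R^n:F(x)\le F(x^k)\},\qquad
H_k(z)=\sum_{i=1}^m\Big(\frac{z_i}{z_i^k}-\log\frac{z_i}{z_i^k}-1\Big).
\]
The set $\Omega^k$ is convex and contains $x^k$. It is compact because $F$ is continuous and $F_r$ is coercive. Also $H_k(z^k)=0$, and $H_k\ge0$ because $\log s\le s-1$.

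\subsection{Well-posedness}
The existence of the iterates is a separate statement in \cite{ROG}. A proof is included for completeness.

\begin{proposition}[Well-posedness]\label{exist}
For every $k$, the function $\varphi^k$ attains its minimum over $\Omega^k\times R^m_{++}$.
\end{proposition}
\begin{proof}
The triangle inequality and (\ref{q}) give $|q(x,x^k)-q(x',x^k)|\le b\|x-x'\|$. Together with (P2), this shows that $\varphi^k$ is continuous on $R^n\times R^m_{++}$. The set
\[
Z=\{z\in R^m_{++}:\ \beta^kH_k(z)\le f(x^k,z^k)-\inf f\}
\]
contains $z^k$. It is compact, because $\inf f$ is finite and $s-\log s-1\to\infty$ both as $s\to0^+$ and as $s\to\infty$. If $z\notin Z$, then $\varphi^k(x,z)>f(x^k,z^k)=\varphi^k(x^k,z^k)$. So a minimizer over the compact set $\Omega^k\times Z$ is a minimizer over $\Omega^k\times R^m_{++}$.
\end{proof}

\subsection{Convergence}
\begin{proposition}\label{monotone}
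Any sequence generated by the method has these properties:
\begin{enumerate}
\item[{\rm(i)}] $\{x^k\}$ is bounded, and each of its cluster points $x^*$ satisfies $F(x^*)\le F(x^k)$ for all $k$;
\item[{\rm(ii)}] $0\ll z^{k+1}\le z^k$ for all $k$, so $\{z^k\}$ converges.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf(i)} Since $F(x^{j+1})\le F(x^j)$ for all $j$, the compact set $\Omega^k$ contains every $x^j$ with $j\ge k$, and therefore every cluster point.

\noindent{\bf(ii)} The point $z^{k+1}$ minimizes $\varphi^k(x^{k+1},\cdot)$ on the open set $R^m_{++}$, so the partial derivatives vanish there. By (P4), this means
\[
\beta^k\Big(\frac1{z_i^{k+1}}-\frac1{z_i^k}\Big)=h_i(x^{k+1},z^{k+1})\ge0,\qquad i=1,\dots,m.
\]
Hence $z^{k+1}\le z^k$.
\end{proof}

The next result is \cite[Theorem 4.1]{ROG}, with its hypothesis $0<l<\mu^k<L$ weakened to $0<\mu^k\le L$.

\begin{theorem}[Convergence]\label{main}
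Assume that $F$ is convex with a coercive component, that $f$ satisfies {\rm(P1)--(P4)}, and that the quasi-distance $q$ satisfies (\ref{q}). Let $\beta^k>0$ and $0<\mu^k\le L$ for all $k$. Then any sequence $\{(x^k,z^k)\}$ generated by the $(LQDPS)$ method is bounded, and all cluster points of $\{x^k\}$ are weak Pareto solutions of (\ref{problem}).
\end{theorem}
\begin{proof}
Boundedness follows from Proposition \ref{monotone}. Write $f_k=f(x^k,z^k)$. Let $x^*$ be a cluster point of $\{x^k\}$, and suppose that $F(y)\ll F(x^*)$ for some $y$.

On the compact box $\{z:0\le z\le z^0\}$, the function $f(x^*,\cdot)-f(y,\cdot)$ is positive by (P3) and continuous by (P4), so it has a minimum $\delta>0$. By Proposition \ref{monotone}, this box contains $z^k$, and $F(x^*)\le F(x^k)$. Using (P3) again, we obtain
\begin{equation}
f(y,z^k)\le f(x^*,z^k)-\delta\le f_k-\delta\qquad\forall\,k. \label{gap}
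\end{equation}

Put $D=b\,\sup_k\|y-x^k\|<\infty$. For $t\in[0,1]$, let $w=(1-t)x^k+ty$. Then $w\in\Omega^k$, since this convex set contains $x^k$ and $y$. Moreover, $f(w,z^k)\le f_k-t\delta$ by (P2) and (\ref{gap}), and $q(w,x^k)\le tD$ by (\ref{q}). Both regularization terms in (\ref{sub}) are nonnegative and $H_k(z^k)=0$, so
\begin{equation}
f_{k+1}\le\varphi^k(x^{k+1},z^{k+1})\le\varphi^k(w,z^k)\le f_k-t\delta+\frac{\mu^k}{2}\,t^2D^2. \label{key}
\end{equation}
Fix $t\in(0,1]$ with $tLD^2\le\delta$. Then $f_{k+1}\le f_k-t\delta/2$ for every $k$. Hence $f_k\to-\infty$, contradicting (P1).
\end{proof}

The case in which the method stops after finitely many iterations is a consequence.

\begin{corollary}[Stop criterion]
If $(x^{k+1},z^{k+1})=(x^k,z^k)$ for some $k$, then $x^k$ is a weak Pareto solution of (\ref{problem}).
\end{corollary}
\begin{proof}
The constant sequence with value $(x^k,z^k)$ is generated by the method when the parameters are held at $\beta^k$ and $\mu^k$. Apply Theorem \ref{main} to it.
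\end{proof}

\section{Unbounded Parameters and Regularization with $q$}
\label{variations}
The bound on $\mu^k$ was used only after (\ref{key}). It can be replaced by the condition familiar from the scalar proximal point method (see G\"uler \cite{Guler}).

\begin{proposition}
Theorem \ref{main} holds for any positive parameters $\mu^k$ with $\sum_k1/\mu^k=\infty$.
\end{proposition}
\begin{proof}
Follow the proof up to (\ref{key}), and note that $D>0$ because $y\ne x^0$. The choice $t=t_k=\min\{1,\delta/(\mu^kD^2)\}$ gives $f_{k+1}\le f_k-t_k\delta/2$. Either $t_k=1$ infinitely often, or $t_k=\delta/(\mu^kD^2)$ for all large $k$. In both cases $\sum_kt_k=\infty$, contradicting (P1).
\end{proof}

\begin{example}
The condition cannot be weakened. Suppose that $S=\sum_k1/\mu^k<\infty$. Take $n=m=1$, $F(x)=|x|$, $f(x,z)=|x|+z$, $q(x,y)=|x-y|$ and $x^0>S$. Then $x^{k+1}=x^k-1/\mu^k$, so $x^k\to x^0-S>0$, whereas the only weak Pareto solution is $0$.
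\end{example}

Section 5 of \cite{ROG} treats the method with $q$ in place of $q^2$, assuming $\mu^k\to0$. The same argument covers that case.

\begin{proposition}
Replace $q^2$ by $q$ in (\ref{sub}). Then the iterates exist, and the conclusions of Theorem \ref{main} hold for any positive parameters $\mu^k$ with $\liminf_k\mu^k=0$.
\end{proposition}
\begin{proof}
The proofs of Propositions \ref{exist} and \ref{monotone} are unchanged. If a cluster point is strictly dominated, (\ref{key}) becomes
\[
f_{k+1}\le f_k-t\delta+\frac{\mu^k}{2}\,tD\qquad\forall\,t\in[0,1].
\]
Taking $t=0$ shows that $\{f_k\}$ is nonincreasing. Taking $t=1$ gives $f_{k+1}\le f_k-\delta/2$ for the infinitely many $k$ with $\mu^kD\le\delta$. This contradicts (P1).
\end{proof}

\section{Conclusions}
The convergence theorem of Rocha, Oliveira and Greg\'orio follows from the monotonicity of $F(x^k)$ and $z^k$ together with the single comparison (\ref{key}). Once the iterates exist, the quasi-distance enters only through the bound $0\le q(x,y)\le b\|x-y\|$. Its lack of convexity and differentiability is therefore irrelevant to the theorem, and no nonsmooth calculus is needed.

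\begin{thebibliography}{99}
\bibitem{Bento} G. C. Bento, O. P. Ferreira and Y. R. L. Pereira, Proximal point method for vector optimization on Hadamard manifolds, arXiv:1512.06081 (2015).

\bibitem{Bonnel} H. Bonnel, A. N. Iusem and B. F. Svaiter, Proximal methods in vector optimization, SIAM J. Optim. 15 (2005), 953--970.

\bibitem{GO} R. Greg\'orio and P. R. Oliveira, A logarithmic-quadratic proximal point scalarization method for multiobjective programming, J. Global Optim. 49 (2011), 281--291.

\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.

\bibitem{Moreno} F. G. Moreno, P. R. Oliveira and A. Soubeyran, A proximal algorithm with quasi distance. Application to habit's formation, Optimization 61 (2012), 1383--1403.

\bibitem{Nesterov} Yu. Nesterov, Gradient methods for minimizing composite objective function, CORE Discussion Paper 2007/76 (2007).

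\bibitem{Papa} E. A. Papa Quiroz, H. C. F. Apolin\'ario, K. D. V. Villacorta and P. R. Oliveira, A linear scalarization proximal point method for quasiconvex multiobjective minimization, arXiv:1510.00461 (2015).

\bibitem{ROG} R. A. Rocha, P. R. Oliveira and R. Greg\'orio, Logarithmic quasi-distance proximal point scalarization method for multi-objective programming, arXiv:1305.1592 (2013).

\bibitem{ROGS} R. A. Rocha, P. R. Oliveira, R. M. Greg\'orio and M. Souza, Logarithmic quasi-distance proximal point scalarization method for multi-objective programming, Appl. Math. Comput. 273 (2016), 856--867.

\bibitem{JOTA} R. A. Rocha, P. R. Oliveira, R. M. Greg\'orio and M. Souza, A proximal point algorithm with quasi-distance in multi-objective optimization, J. Optim. Theory Appl. 171 (2016), 964--979.

\bibitem{Inexact} R. A. Rocha, R. M. Greg\'orio et al., An inexact scalarized proximal algorithm with quasi-distance for convex and quasiconvex multi-objective minimization, Optimization Online preprint 7714 (April 2020).
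\end{thebibliography}
\end{document}
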